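# Private Streaming over Partial Orders via Near-Optimal Matrix Factorizations

Claude

*Autonomous unpublished manuscript*

## Abstract

When inputs arrive one after another, the best Gaussian matrix mechanism can be run online with no loss of accuracy. We ask what remains of this when time is only partially ordered, as in hierarchical aggregation, fork–join programs and pipelines.

We measure the price of streaming as the worst ratio, over workloads, between the optimal squared errors with and without the constraint. On trees the price is at most 2, and 2 is the best constant. On series-parallel orders it is at most 9/4, whatever their depth. On two-dimensional orders with $n$ events, the largest price is $(\log\log n)^{\Theta(1)}$. On general orders it is $n^{1-o(1)}$.

## 1. Introduction

Let $P$ be a set of $n$ events with a partial order, where $q\preceq t$ means that information from $q$ can reach $t$. Event $q$ receives a private input $x_q\in[-\zeta,\zeta]$. Event $t$ must publish a differentially private (DP) estimate of $[Sx]_t$. The public matrix $S$ is a *workload* on $P$, meaning that $S_{tq}=0$ unless $q\preceq t$. Online prefix sums are the case in which $P$ is a chain and every permitted entry is 1.

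Many computations are not chains. Regional totals merge into national ones, training runs branch from a checkpoint, and workers fork and then synchronize. In a pipeline, each stage processes each batch, and the events form a grid.

**A matrix factorization view** A factorization $S=WH$, of any inner dimension, defines the mechanism

$$x\mapsto W(Hx+z),\qquad z\sim N(0,\sigma^2I) \tag{1}$$

of Li et al. (2015). We call the rows of $H$ *measurements*. At a fixed privacy level, the expected squared error is proportional to

$$\mathcal L(W,H)=\|W\|_F^2\,\max_q\|H_{[:,q]}\|_2^2 .$$

The pair is *streaming* if each output uses only measurements of its own past:

$$W_{tj}H_{jq}\ne0\ \Longrightarrow\ q\preceq t. \tag{2}$$

On a tree ordered from the leaves to the root, (2) is the rule obeyed by the estimator from below of Honaker (2015). Here, however, we may also design the measurements.

**Our goal** Let $\mathcal L^\star(S)$ and $\mathcal L^\star_P(S)$ be the infima of $\mathcal L$ over all factorizations and over streaming ones. Define the *price of streaming* as

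$$\rho(P)=\sup_{S\neq0}\ \mathcal L_P^\star(S)/\mathcal L^\star(S),$$

where $S$ ranges over workloads on $P$. McMahan, Rush and Thakurta (2022, Theorem 2.1), against their own initial conjecture, proved that chains have price 1. Their proof uses a Cholesky factorization, which needs a total order. We ask: *which shapes of time make streaming free, or nearly free?*

**Related work** We know of no previous study of $\rho$ in differential privacy. Nikolov, Tang and Ullman (2026) factor a matrix whose rows are revealed online. Their difficulty is that the workload is unknown, whereas ours is known in advance.

The closest mathematics is in operator theory. By Lemma 2.1 and duality, $\sqrt{\rho(P)}$ is the distance (hyperreflexivity) constant of the space of real matrices that vanish wherever $q\preceq t$. The chain case is the distance formula of Arveson (1975). Davidson and Levene (2006) classified the patterns with constant 1. Davidson and Power (1985) used tensor powers to obtain constants growing as a small power of the dimension. Eleftherakis, Levene and Todorov (2016) bounded the constant for patterns built from a fixed number of block-diagonal masks, with bounds that grow with that number.

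The translation-invariant analogue of our question for grids is Nehari's problem on the bidisc. Limani, Perfekt and Rydhe (2026) recently answered it in the negative; see also arXiv:2612.27073 and arXiv:2612.39782.

### 1.1. Contributions

In a *merging forest*, the successors of each event form a chain. In a *branching forest*, the predecessors do. *Series-parallel* orders are built from single events by disjoint union and by placing one order entirely before another. A *two-dimensional* order is an intersection of two total orders; the grid $[N]^2$, ordered coordinatewise, is an example.

**Theorem 1.1** *Let $P$ have $n$ events.*

1. *If $P$ is a disjoint union of chains, then $\rho(P)=1$. Otherwise $\rho(P)\ge 9/8$.*
2. *If $P$ is a merging or branching forest, then $\rho(P)\le2$. The constant is optimal for both classes.*
3. *If $P$ is series-parallel, then $\rho(P)\le9/4$.*
4. *If $P$ is two-dimensional, then $\rho(P)=O((\log\log n)^4)$. The square grid has $\rho=\Omega(\log\log n)$.*
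5. *Always $\rho(P)\le n$, and the maximum of $\rho(P)$ over $P$ is $n^{1-o(1)}$.*

- The main results are the upper bounds in parts 3 and 4. They hold for every workload, with no assumption of translation invariance or good conditioning.
- On merging forests, one set of measurements is exactly optimal offline and within a factor 2 when decoded from below (Corollary 3.2).
- Part 5 shows that, on general orders, no streaming design has an essentially better worst-case ratio than adding independent noise to each input.
- Two statements are included to complete the picture. Part 1 is in substance covered by Davidson and Levene's classification. The lower bound in part 4 is a finite counterpart of the bidisc counterexamples, and we do not claim that phenomenon as new.

### 1.2. Preliminaries: Privacy Notion and Notations

**Privacy** Neighboring inputs differ in one coordinate. The map $x\mapsto Hx$ then has $\ell_2$-sensitivity at most $2\zeta\max_q\|H_{[:,q]}\|_2$. Calibrating $\sigma$ to this quantity makes (1) $(\varepsilon,\delta)$-DP, and the privacy parameters cancel in $\rho$.

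**Notation** Matrices are real, $A^*$ is the transpose, and $|A|=(A^*A)^{1/2}$. We write $\|A\|$ for the operator norm and $\|A\|_1=\operatorname{tr}|A|$ for the nuclear norm. Between symmetric matrices, $\le$ is the positive semidefinite (PSD) order. We use three standard facts:

- $\|A\|_1=\min_{A=WH}\|W\|_F\|H\|_F$.
- If $0\le A\le B$, then $A^{1/2}\le B^{1/2}$.
- (Douglas's lemma.) If $BB^*\le AA^*$, then $B=AC$ for some $C$ with $\|C\|\le1$.

**Organization** Section 2 reduces the problem to a comparison of two norms. Section 3 treats forests and series-parallel orders, and Section 4 treats two-dimensional and general orders. Section 5 lists open problems. Deferred proofs are in the appendices.

## 2. The matrix mechanism for partially ordered streams

### 2.1. Estimation from below as a streaming constraint

If all events share a secret seed and see the raw inputs in their past, each can output $[Sx+Wz]_t$ for any $W$. Constraint (2) matters when outputs must be assembled from published measurements. On merging forests, it also describes Gaussian noise that separate branches generate without coordination.

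**Proposition 2.1** *Let $P$ be a merging forest. A streaming pair with no zero row in $H$ has independent errors at incomparable events. Conversely, let $\xi$ be a nondegenerate centered Gaussian vector whose coordinates at incomparable events are independent. Then $Sx+\xi$ has the form (1) for a streaming pair with $W$ invertible.*

### 2.2. Removing the sensitivity term

Define $\|S\|_P=\inf\|W\|_F\|H\|_F$, over streaming factorizations of $S$.

**Lemma 2.1** *The function $\|\cdot\|_P$ is a norm on workloads, and*

$$\rho(P)=\sup_{S\ne0}\ \|S\|_P^2/\|S\|_1^2 .$$

Three consequences will be used without comment. Reversing $P$ preserves $\rho$, by transposition. Passing to an induced suborder cannot increase $\rho$, since streaming pairs restrict to it. Finally, upper bounds need only be proved for invertible workloads, which are dense.

Call $A\times B$ a *rectangle* if $q\preceq t$ for all $t\in A$ and $q\in B$.

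**Lemma 2.2** *If $\|Y_{[A,B]}\|\le\gamma$ for every rectangle, then $\langle Y,S\rangle\le\gamma\|S\|_P$.*

**Proof** A streaming pair gives $S=\sum_jw_jh_j^*$, where each term is supported on a rectangle. Hence $\langle Y,S\rangle\le\gamma\sum_j\|w_j\|\|h_j\|\le\gamma\|W\|_F\|H\|_F$. ∎

For an invertible lower-triangular $S$, let $R$ be the lower-triangular matrix with positive diagonal and $R^*R=|S|$. This is $\psi(|S|)$ in the notation of McMahan et al. (2022). Put $L=SR^{-1}$, and call $(L,R)$ the *balanced pair* of $S$. Substitution gives

$$R^*R=|S|,\qquad LL^*=|S^*|,\qquad L^*L=RR^*. \tag{3}$$

In particular, $\|L\|_F^2=\|R\|_F^2=\|S\|_1$.

**Corollary 2.1** *Part 1 of Theorem 1.1 holds, and $\rho(P)\le n$ for every $P$.*

**Proof** On a chain the balanced pair is streaming. Direct sums handle disjoint unions of chains.

Any other order contains, after possibly reversing it, two incomparable events below a third. Index rows by these three events and columns by the lower two, and take

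$$S=\begin{pmatrix}1&0\\0&1\\2&2\end{pmatrix},\qquad Y=\begin{pmatrix}1&0\\0&1\\1&1\end{pmatrix}.$$

Then $\|S\|_1=4$, $\langle Y,S\rangle=6$ and $\gamma=\sqrt2$, so $\rho\ge9/8$.

Finally, $(S,I)$ is always streaming, so $\|S\|_P\le\sqrt n\|S\|_F\le\sqrt n\|S\|_1$. ∎

## 3. Computing streaming $W,H$ pairs on series-parallel orders

An induction that lost a constant factor at each fork would give a bound exponential in the depth. We instead charge each loss to the growth of the nuclear norm.

Say that $(W,H)$ *dominates* $(L,R)$ if

$$WH=LR,\qquad WW^*\ge LL^*,\qquad H^*H\ge R^*R .$$

Its *surplus* is then $(\|W\|_F^2-\|L\|_F^2,\ \|H\|_F^2-\|R\|_F^2)$. We list events along a linear extension of $P$, so that workloads are lower triangular. By (3), domination of the balanced pair does not depend on the extension.

Suppose that $P$ consists of $P_1$ followed by $P_2$. Write an invertible workload and its balanced pair as

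$$S=\begin{pmatrix}S_1&0\\S_0&S_2\end{pmatrix},\quad L=\begin{pmatrix}L_1&0\\L_0&L_2\end{pmatrix},\quad R=\begin{pmatrix}R_1&0\\R_0&R_2\end{pmatrix}.$$

Then $S_i=L_iR_i$ for $i=1,2$. The next two lemmas are proved in Appendix B.

**Lemma 3.1** *We have $\|R_1\|_F^2+\|L_2\|_F^2=\|S\|_1$, and*

$$L_1L_1^*\le|S_1^*|,\quad |S_1|\le R_1^*R_1,\quad |S_2^*|\le L_2L_2^*,\quad R_2^*R_2\le|S_2|.$$

**Lemma 3.2** *For $i=1,2$, let $(W_i,H_i)$ be streaming on $P_i$ and dominate $(L_i,R_i)$. Then some streaming pair on $P$ dominates $(L,R)$, with surplus equal to the sum of the two surpluses.*

**Theorem 3.1** *Let $S$ be an invertible workload on a series-parallel order. Some streaming pair dominates the balanced pair of $S$ with a surplus $(u,v)$ satisfying $u+v\le\|S\|_1$. On a merging forest, one can also take $v=0$.*

**Proof** We use induction on $P$. For a single event, take the balanced pair. For a disjoint union, take the direct sum.

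For a series composition, put $s_i=\|S_i\|_1$, $l_i=\|L_i\|_F^2$ and $r_i=\|R_i\|_F^2$. Since $S_i=L_iR_i$, we have $2s_i\le l_i+r_i$. Induction gives streaming pairs $(W_i,H_i)$ with surpluses $(u_i,v_i)$ over the balanced pairs of $S_i$.

Append the rows of $(R_1^*R_1-|S_1|)^{1/2}$ to $H_1$, and zero columns to $W_1$. The pair is still streaming. By Lemma 3.1 it now dominates $(L_1,R_1)$, with surplus

$$(s_1+u_1-l_1,\ v_1).$$

The two entries sum to at most $2s_1-l_1\le r_1$.

Similarly, append the columns of $(L_2L_2^*-|S_2^*|)^{1/2}$ to $W_2$, and zero rows to $H_2$. This pair dominates $(L_2,R_2)$, with surplus

$$(u_2,\ s_2+v_2-r_2).$$

The two entries sum to at most $2s_2-r_2\le l_2$.

Lemma 3.2 now gives a streaming pair with $u+v\le r_1+l_2=\|S\|_1$.

A connected merging forest with more than one event is a merging forest $P_1$ followed by a single event. There we use $(L_2,R_2)$ itself as the second pair. Its surplus is zero, so $v=v_1=0$. ∎

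**Corollary 3.1** *Series-parallel orders have $\rho\le9/4$. Merging and branching forests have $\rho\le2$.*

**Proof** With $s=\|S\|_1$, we have $\|S\|_P^2\le(s+u)(s+v)$. This is at most $9s^2/4$, and at most $2s^2$ when $v=0$. Branching forests follow by reversal. ∎

**Corollary 3.2** *For an invertible workload on a merging forest, there is a streaming pair with $\mathcal L(W,H)\le2\mathcal L^\star(S)$ and $\mathcal L(SH^\dagger,H)=\mathcal L^\star(S)$, where $H^\dagger$ is the pseudoinverse.*

**Proof** McMahan et al. (2022, Theorem 3.1) show that the optimal Gram matrix has unit diagonal and equals $X^\star=\Lambda^{-1/2}|S\Lambda^{1/2}|\Lambda^{-1/2}$ for a positive diagonal $\Lambda$. Thus

$$\mathcal L^\star(S)=\operatorname{tr}\big(S^*S(X^\star)^{-1}\big)=\|S\Lambda^{1/2}\|_1 .$$

Apply our Theorem 3.1 to $S\Lambda^{1/2}$, and multiply the resulting $H$ on the right by $\Lambda^{-1/2}$. Since $v=0$, we obtain $H^*H=X^\star$, while $\|W\|_F^2\le2\mathcal L^\star(S)$. ∎

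**Proposition 3.1** *The supremum of $\rho$ over merging trees is 2.*

*Remark.* The factor 2 for forests is closely related to the trace inequality behind noncommutative Fefferman duality (Pisier and Xu, 1997) and full-matrix AdaGrad (Duchi et al., 2011). That inequality concerns a matrix that grows by rows alone. Theorem 3.1 allows rows and columns to grow together.

## 4. Factorizations beyond series-parallel orders

### 4.1. Two-dimensional orders

We split one total order into dyadic blocks and keep every factor triangular in the other. The $O(\log n)$ block sizes then share measurements through binary tree aggregation, which involves $O(\log\log n)$ levels.

For sharing to help, the triangular factor of a matrix must change little when the matrix grows a little. The following lemma provides a replacement for the Cholesky factor with this property.

**Lemma 4.1** *Fix a total order on the indices. For PSD matrices $T$ and $\tau\in2^{\mathbb Z}$, there are lower-triangular matrices $Z_\tau(T)$ and $Z'_\tau(T)$ with the following properties.*

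*(a) They vanish at $T=0$. They are block diagonal for every partition of the indices for which $T$ is.*

*(b) If $T\le\tilde T$, then*

$$\sum_\tau\|Z_\tau(\tilde T)-Z_\tau(T)\|_F^2\le8\pi\big(\operatorname{tr}\tilde T^{1/2}-\operatorname{tr}T^{1/2}\big),$$

*and the same holds for $Z'$.*

*(c) If $M=AT^{1/4}+(T')^{1/4}B$ with $T,T'$ PSD, then*

$$M=\sum_\tau\big(X_\tau Z_\tau(T)+Z'_\tau(T')X'_\tau\big),$$

*where $\sum_\tau\|X_\tau\|_F^2$ and $\sum_\tau\|X'_\tau\|_F^2$ are each at most $16(\|A\|_F^2+\|B\|_F^2)$. Every $X_\tau$ and $X'_\tau$ has the form $bMa$. Here $a,b$ are lower triangular, and block diagonal for every partition for which both $T$ and $T'$ are.*

**Theorem 4.1** *Let $P$ be two-dimensional with $n\ge2$ events. Put $D=\lceil\log_2n\rceil+1$ and $m=\lceil\log_2D\rceil$. Then $\rho(P)\le(1+57m^2)^2$.*

**Proof** Let $P$ be the intersection of $\le_1$ and $\le_2$. Take an invertible workload with $\|S\|_1=1$, and let $(L,R)$ be its balanced pair for $\le_1$.

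*Splitting by block size.* For $1\le j\le D$, cut $\le_1$ into consecutive *$j$-blocks* of length $2^{j-1}$; the last may be shorter. Let $E_j$ set to zero all entries of a matrix outside the diagonal $j$-blocks, and put $E_0=0$. For $1\le j<D$, define

$$M_j=(E_{j+1}-E_j)S,\quad L^{(j)}=(E_{j+1}-E_j)L,\quad R^{(j)}=(E_{j+1}-E_j)R.$$

Then $S=E_1S+\sum_jM_j$, and $\|E_1S\|_P\le\sum_t|S_{tt}|\le1$. Each $E_j$ is multiplicative on $\le_1$-triangular matrices, and $L^{(j)}R^{(j)}=0$. Therefore

$$M_j=L^{(j)}(E_jR)+(E_jL)R^{(j)}. \tag{4}$$

*Tree aggregation over block sizes.* Let $j^-$ be $j$ with its lowest nonzero binary digit cleared. Let $I(j)=\{j,j^-,(j^-)^-,\dots\}\setminus\{0\}$. For $j<D$ we have $|I(j)|\le m$, and the intervals $(i^-,i]$ with $i\in I(j)$ partition $(0,j]$. Every integer lies in at most $m$ of the intervals $(i^-,i]$ with $i<D$.

Put $\Delta_i=(E_i-E_{i^-})R$. It follows that

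$$E_jR=\sum_{i\in I(j)}\Delta_i,\qquad \sum_{i<D}\|\Delta_i\|_F^2\le m.$$

Define $T_j=\sum_{i\in I(j)}(\Delta_i^*\Delta_i)^2$ and $T_0=0$. The matrix $T_j$ is $j$-block diagonal, and $T_{j^-}\le T_j$. Stack $T_{j^-}^{1/2}$ on $\Delta_j^*\Delta_j$ and apply the triangle inequality for the nuclear norm. This gives

$$\operatorname{tr}T_j^{1/2}-\operatorname{tr}T_{j^-}^{1/2}\le\|\Delta_j\|_F^2. \tag{5}$$

Also, $\Delta_i^*\Delta_i\le T_j^{1/2}$ for $i\in I(j)$. Applying Douglas's lemma to each $\Delta_i$ and summing gives $E_jR=C_jT_j^{1/4}$ with $\|C_j\|\le m$.

The same construction applied to $L^*$ gives matrices $T'_j$ with the corresponding properties, and $E_jL=(T'_j)^{1/4}C'_j$ with $\|C_j'\|\le m$.

*Restoring the second order.* By (4), Lemma 4.1(c) applies to $M_j$, for the order $\le_2$, with $A=L^{(j)}C_j$ and $B=C_j'R^{(j)}$. Since $\sum_j\|L^{(j)}\|_F^2\le1$ and $\sum_j\|R^{(j)}\|_F^2\le1$, we obtain

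$$M_j=\sum_\tau\big(X_{j\tau}Z_\tau(T_j)+Z'_\tau(T'_j)X'_{j\tau}\big),\qquad \sum_{j,\tau}\|X_{j\tau}\|_F^2\le32m^2,$$

with the same bound for $X'$. Telescoping along $I(j)$ gives

$$\sum_{j,\tau}X_{j\tau}Z_\tau(T_j)=\sum_{i,\tau}W_{i\tau}H_{i\tau}, \tag{6}$$

where

$$W_{i\tau}=\sum_{j:\,i\in I(j)}X_{j\tau},\qquad H_{i\tau}=Z_\tau(T_i)-Z_\tau(T_{i^-}).$$

Each pair $(W_{i\tau},H_{i\tau})$ is streaming. Indeed, $M_j$ is $\le_2$-triangular, because it is $S$ with some entries removed. So both factors are $\le_2$-triangular. For $\le_1$, suppose that $[X_{j\tau}]_{tp}\ne0$ and $[H_{i\tau}]_{pq}\neq0$ with $i\in I(j)$. Then $t$ lies in the second $j$-block of some $(j+1)$-block, and $p$ lies in the first. Since $i\le j$, the event $q$ lies in the same $j$-block as $p$. Hence $q<_1t$.

This description also shows that the $X_{j\tau}$ have disjoint supports for different $j$. Using (5) and Lemma 4.1(b) for the second sum, we get

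$$\sum_{i,\tau}\|W_{i\tau}\|_F^2\le32m^3,\qquad\sum_{i,\tau}\|H_{i\tau}\|_F^2\le8\pi m.$$

By Cauchy–Schwarz, the right side of (6) converges absolutely in $\|\cdot\|_P$ and has norm at most $16\sqrt\pi\,m^2$. The terms $Z'X'$ obey the same bound, by transposing and reversing both orders. Thus $\|S\|_P\le1+32\sqrt\pi\,m^2\le1+57m^2$. ∎

*Remark.* The product rule (4) is in the spirit of Haagerup and Pisier (1989), and the regrouping in (6) is the Rademacher–Menshov device. The matrices used to prove Lemma 4.1 play the role of analytic cut-off functions in the interpolation of Hardy spaces.

### 4.2. Lower bounds

The following results, proved in Appendix D, complete Theorem 1.1.

**Proposition 4.1** *For $h\ge1$ and $N\ge2^{2^{h+1}-2}$, the grid satisfies $\rho([N]^2)\ge(h+4)/144$.*

**Proposition 4.2** *For every $\eta>0$ and all sufficiently large $n$, some order with $n$ events has $\rho\ge n^{1-\eta}$.*

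## 5. Future work and open problems

Two gaps remain. The best constant for series-parallel orders lies between 2 and 9/4. The exponent of $\log\log n$ for two-dimensional orders lies between 1 and 4. We have determined neither.

Orders of any fixed dimension might also have price polynomial in $\log\log n$. Our approach would need a version of Lemma 4.1 that is triangular for several orders at once. It would also be useful to obtain these guarantees with factors that can be applied in small memory.

## Appendix A. Supplementary material for Section 2

### A.1. Proof of Proposition 2.1

Incomparable events in a merging forest have no common predecessor. By (2), they use disjoint sets of nonzero measurements, so their errors are independent.

For the converse, compute the Cholesky factor $W$ of $\operatorname{Cov}(\xi)/\sigma^2$ along a linear extension. Eliminating a minimal event changes only entries between its successors, which are pairwise comparable. The zeros at incomparable pairs therefore persist, and $W$ is a workload. Workloads are closed under products and inverses, so $H=W^{-1}S$ is also a workload. Transitivity gives (2). ∎

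### A.2. Proof of Lemma 2.1

Rescaling each term of $S=\sum_jw_jh_j^*$ shows that $\|S\|_P=\inf\sum_j\|w_j\|\|h_j\|$, over decompositions whose terms are supported on rectangles. This expression is homogeneous, subadditive and at least $\|S\|_1$. It is therefore a norm. Put $\kappa=\sup\|S\|_P/\|S\|_1$.

*Upper bound.* Fix $S$. Let $K\subset\mathbb R_{\ge0}^P$ consist of the vectors $(\|W\|_F^2+\|H_{[:,q]}\|^2)_q$ arising from streaming factorizations of $S$. The set $K$ is convex: concatenate two pairs, with both factors scaled by $\sqrt\theta$ in the first and by $\sqrt{1-\theta}$ in the second.

Let $\lambda$ be a positive probability vector and $\Lambda=\operatorname{diag}(\lambda)$. Then

$$\inf_{y\in K}\langle\lambda,y\rangle=2\|S\Lambda^{1/2}\|_P\le2\kappa\|S\Lambda^{1/2}\|_1\le2\kappa\sqrt{\mathcal L^\star(S)}.$$

The last step uses $\|H\Lambda^{1/2}\|_F\le\max_q\|H_{[:,q]}\|$. Since $y\ge0$, the bound on the infimum extends to every probability vector, by mixing it with a vanishing amount of the uniform one.

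The minimax theorem gives $\inf_{y\in K}\max_qy_q\le2\kappa\sqrt{\mathcal L^\star(S)}$. As $\max_qy_q\ge2\sqrt{\mathcal L(W,H)}$, we conclude that $\rho\le\kappa^2$.

*Lower bound.* Given $S\ne0$, choose $S=WH$ with $\|W\|_F=\|S\|_1$ and $\|H\|_F=1$. Write $H=H'G$, where $G$ is the diagonal matrix of column norms and zero columns stay zero.

Then $S'=WH'$ is a workload with $\mathcal L^\star(S')\le\|S\|_1^2$. Any streaming pair $(W'',H'')$ for $S'$ gives the streaming pair $(W'',H''G)$ for $S$. Since $\|G\|_F=1$, this shows $\|S\|_P^2\le\mathcal L_P^\star(S')$. Hence $\rho\ge\kappa^2$. ∎

## Appendix B. Proofs for Section 3

**Proof (Lemma 3.1)** The diagonal blocks of $L^*L=RR^*$ read

$$L_1^*L_1+L_0^*L_0=R_1R_1^*,\qquad L_2^*L_2=R_0R_0^*+R_2R_2^*.$$

Their traces are $\|R_1\|_F^2$ and $\|L_2\|_F^2$, and they sum to $\operatorname{tr}RR^*=\|S\|_1$.

The same identities give $L_1^*L_1\le R_1R_1^*$ and $R_2R_2^*\le L_2^*L_2$. Conjugating these inequalities gives

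$$(L_1L_1^*)^2\le S_1S_1^*,\quad S_1^*S_1\le(R_1^*R_1)^2,\quad S_2S_2^*\le(L_2L_2^*)^2,\quad(R_2^*R_2)^2\le S_2^*S_2.$$

Now take square roots. ∎

**Proof (Lemma 3.2)** Domination implies

$$\binom{W_i}{H_i^*}\binom{W_i}{H_i^*}^{*}\ \ge\ \binom{L_i}{R_i^*}\binom{L_i}{R_i^*}^{*},$$

because the difference is block diagonal with PSD blocks. Douglas's lemma gives a contraction $C_i$ with $L_i=W_iC_i$ and $R_i=C_i^*H_i$.

Append the rows of $(I-C_i^*C_i)^{1/2}$ to $C_i$, together with zero columns to $W_i$ and zero rows to $H_i$. We may thus assume $C_i^*C_i=I$. Set

$$W=\begin{pmatrix}W_1&0\\L_0C_1^*&W_2\end{pmatrix},\qquad H=\begin{pmatrix}H_1&0\\C_2R_0&H_2\end{pmatrix}.$$

No output in $P_1$ uses a measurement that reads $P_2$. Within each $P_i$, condition (2) is inherited, and outputs in $P_2$ may depend on all of $P_1$. So the pair is streaming. Multiplication gives $WH=LR$ and

$$WW^*-LL^*=\bigoplus_{i=1,2}(W_iW_i^*-L_iL_i^*),\qquad H^*H-R^*R=\bigoplus_{i=1,2}(H_i^*H_i-R_i^*R_i).$$

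Both differences are PSD, and their traces give the stated surplus. ∎

**Proof (Proposition 3.1)** Take the complete $b$-ary tree of height $h$ with leaves $[b]^h$. A node of height $k$ covers the leaves with given last $h-k$ coordinates. Replace each such node by a chain of $b^k$ events, and order the result toward the root.

Let $\Pi=I_b-\frac1b\mathbf 1\mathbf 1^*$. This projection has constant diagonal $\theta=1-1/b$. For $1\le k\le h$, put

$$\Pi_k=\Pi^{\otimes k}\otimes I_b^{\otimes(h-k)}.$$

It has one diagonal block for each node of height $k$. Assign the rows of that block to the events of the node's chain. Let $S$ stack the matrices $\theta^{-k}\Pi_k$, and let $Y$ stack the matrices $\Pi_k$. Their columns are indexed by the leaves, and all other entries are zero.

The projections $\Pi_k$ decrease and have rank $b^h\theta^k$. Put $\Pi_{h+1}=0$. On the range of $\Pi_j-\Pi_{j+1}$, the eigenvalue of $S^*S$ is $\sum_{k\le j}\theta^{-2k}\le\theta^{-2j}/(1-\theta^2)$. Hence

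$$\|S\|_1\le b^h\,\frac{h(1-\theta)+1}{\sqrt{1-\theta^2}} .$$

Consider a rectangle $A\times B$, where we may assume that $B$ is a nonempty set of leaves. Let their lowest common ancestor have height $j$. Every row in $A$ then has height at least $j$. For $k\ge j$, the compression of $\Pi_k$ to the leaves below that ancestor is $\theta^{k-j}\Pi^{\otimes j}$. Thus

$$\|Y_{[A,B]}\|^2\le\sum_{k\ge j}\theta^{k-j}\le\frac1{1-\theta}.$$

Since $\langle Y,S\rangle=hb^h$, Lemmas 2.1 and 2.2 give

$$\rho\ge\frac{h^2(1-\theta)(1-\theta^2)}{(h(1-\theta)+1)^2}.$$

As $h\to\infty$, this tends to $1+\theta=2-1/b$. Letting $b\to\infty$ matches Corollary 3.1. ∎

## Appendix C. Proof of Lemma 4.1

Let $a_\tau(T)$ and $b_\tau(T)$ be the lower-triangular matrices with positive diagonal such that

$$a_\tau a_\tau^*=b_\tau^*b_\tau=(I+T/\tau^2)^{-1}.$$

They are contractions. The right side increases with $\tau$, so $\Phi_\tau=a_{2\tau}^{-1}a_\tau$ and $\Psi_\tau=b_\tau b_{2\tau}^{-1}$ are contractions too. Define

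$$Z_\tau=\sqrt\tau\,(I-\Phi_\tau),\qquad Z'_\tau=\sqrt\tau\,(I-\Psi_\tau).$$

**(a)** This follows from the uniqueness of Cholesky factors.

**(b)** Put $U_\tau=a_\tau(T)^{-1}a_\tau(\tilde T)$. Since $T\le\tilde T$, this is a triangular contraction with diagonal entries in $(0,1]$. Therefore

$$\|I-U_\tau\|_F^2\le2\operatorname{tr}(I-U_\tau)\le-2\log\det U_\tau=f(\tau),$$

where $f(s)=\log\det(s^2I+\tilde T)-\log\det(s^2I+T)$.

The function $f$ is nonincreasing, because its derivative in $s^2$ is $\operatorname{tr}(s^2I+\tilde T)^{-1}-\operatorname{tr}(s^2I+T)^{-1}\le0$. Also, $\int_0^\infty\log(1+\mu^2/s^2)\,ds=\pi\mu$ for $\mu\ge0$, so

$$\int_0^\infty f(s)\,ds=\pi\big(\operatorname{tr}\tilde T^{1/2}-\operatorname{tr}T^{1/2}\big).$$

Write $\tilde\Phi_\tau=\Phi_\tau(\tilde T)$. From $U_{2\tau}\tilde\Phi_\tau=\Phi_\tau U_\tau$ we get

$$\tilde\Phi_\tau-\Phi_\tau=(I-U_{2\tau})\tilde\Phi_\tau-\Phi_\tau(I-U_\tau).$$

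Consequently

$$\|Z_\tau(\tilde T)-Z_\tau(T)\|_F^2\le4\tau f(\tau)\le8\int_{\tau/2}^\tau f(s)\,ds.$$

Summing over $\tau\in2^{\mathbb Z}$ proves the claim for $Z$. The transpose of $Z'_\tau$ is $Z_\tau$ for the reversed order, so the claim for $Z'$ follows.

**(c)** Now write $a_\tau=a_\tau(T)$ and $b_\tau=b_\tau(T')$. For $\mu>0$,

$$\sum_\tau\frac{\mu\tau}{\tau^2+\mu^2}\le\sum_\tau\min(\tau/\mu,\mu/\tau)\le4.$$

Applying this to the eigenvalues of $T^{1/2}$ and $(T')^{1/2}$ gives

$$\sum_\tau\tau^{-1}\|AT^{1/4}a_\tau\|_F^2\le4\|A\|_F^2,\qquad\sum_\tau\tau^{-1}\|b_\tau(T')^{1/4}B\|_F^2\le4\|B\|_F^2.$$

With $a_{2\tau}$ or $b_{2\tau}$ in place of $a_\tau$ or $b_\tau$, the bounds double. Set

$$X_\tau=\tau^{-1/2}b_{2\tau}Ma_{2\tau},\qquad X'_\tau=\tau^{-1/2}b_{2\tau}Ma_\tau.$$

For contractions $a,b$, we have $\|bMa\|_F^2\le2\|AT^{1/4}a\|_F^2+2\|b(T')^{1/4}B\|_F^2$. This proves the stated norm bounds. Finally,

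$$X_\tau Z_\tau(T)+Z'_\tau(T')X'_\tau=b_{2\tau}Ma_{2\tau}-b_\tau Ma_\tau.$$

The matrix $b_\tau Ma_\tau$ tends to $M$ as $\tau\to\infty$. It tends to 0 as $\tau\to0$, because the $X_\tau$ are bounded. The sum therefore telescopes to $M$. ∎

## Appendix D. Lower bounds for grids and general orders

### D.1. Proof of Proposition 4.1

The recursion in the nuclear norm estimate is the one in Terence Tao's exposition of the counterexample of Carleson (1974). Opposing the two coordinates is akin to the strip constructions that begin with Holmes, Treil and Volberg (2020).

**The workload.** Take a complete binary tree of depth $h$, and let $V$ be its non-root nodes. It suffices to treat $N=2^{|V|}$. The inputs are the strings $q\in\{0,1\}^V$.

For a leaf $k$, a *$k$-cube* is a set of $2^h$ strings obtained by fixing every coordinate off the path to $k$. There is one output for each leaf $k$ and each $k$-cube, and it sums the inputs in that cube. Thus $S$ is a zero-one matrix with $\|S\|_F^2=N2^h$.

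Number $V$ from 0 in preorder in two ways: $\pi_1$ visits left children first, and $\pi_2$ visits right children first. Put

$$f_1(q)=\sum_vq_v2^{\pi_1(v)},\qquad f_2(q)=-\sum_vq_v2^{\pi_2(v)}.$$

Place input $q$ at $(f_1(q),f_2(q))$, and cube $c$ at $(\max_cf_1,\max_cf_2)$. All these points lie in an $N\times N$ grid. Distinct inputs occupy distinct points. So do distinct cubes, since the two maxima identify the all-ones and all-zeros completions. Each cube lies above its members, so $S$ is a workload.

**The nuclear norm.** The matrix $2^{-h}S^*S$ is a sum over leaves $k$ of the operators that average over the coordinates on the path to $k$. The Walsh character of $U\subseteq V$ is an eigenvector. Its eigenvalue $\nu(U)$ is the number of these paths that avoid $U$.

For uniform $U$, we have $\mathbb E\nu=1$. The probability $p_h=\Pr[\nu>0]$ satisfies $p_0=1$ and $p_{h+1}=p_h-p_h^2/4$. Hence $1/p_{h+1}\ge1/p_h+1/4$, and $p_h\le4/(h+4)$. By Cauchy–Schwarz,

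$$\|S\|_1=N2^{h/2}\,\mathbb E\sqrt\nu\le\frac{2N2^{h/2}}{\sqrt{h+4}}. \tag{7}$$

**Rectangles.** We claim that $\|S_{[A,B]}\|\le6\cdot2^{h/2}$ for every rectangle. Discard zero rows and columns. Let $a\in B$ maximize $f_1$, and let $b\in B$ maximize $f_2$. We use "left of" and "right of" only for pairs of nodes of which neither is an ancestor of the other.

*Step 1: at most one cube remains for each leaf.* A $k$-cube $c\in A$ meets $B$, so $\min_cf_1\le f_1(a)\le\max_cf_1$. The nodes right of $k$ supply the leading binary digits of $f_1$, and these digits are constant on $c$. So $c$ agrees with $a$ right of $k$. Likewise, it agrees with $b$ left of $k$. This determines $c$.

*Step 2: merging rows.* Call a node *clean* if $a$ and $b$ agree on all its strict descendants. Leaves are clean, so each leaf lies at or below exactly one maximal clean node. For a maximal clean node $v$ of depth $d(v)$, let $C_v$ be the set of strings that agree with $a$ right of $v$, with $b$ left of $v$, and with both strictly below $v$. Then $|C_v|=2^{d(v)}$.

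If $k$ lies at or below $v$, and $c\in A$ is a $k$-cube, then $c\cap B\subseteq C_v$. Suppose otherwise. Then some $q\in c\cap B$ differs from $a$ and $b$ at a node strictly below $v$ on the path to $k$. Let $u$ be the deepest such node.

In the numbering $\pi_1$, the node $u$ is the most significant difference between $q$ and $a$. So $f_1(q)\le f_1(a)$ forces $q_u<a_u$. In $\pi_2$, it is the most significant difference between $q$ and $b$. So $f_2(q)\le f_2(b)$ forces $q_u>b_u$. This contradicts $a_u=b_u$.

Thus $S_{[A,B]}$, padded with zeros, is entrywise at most the matrix having $2^{h-d(v)}$ copies of the indicator row of each $C_v$. The operator norm is monotone on nonnegative matrices. Hence $\|S_{[A,B]}\|^2\le2^h\|G\|$, where $G$ is indexed by the maximal clean nodes and

$$G_{vw}=2^{-(d(v)+d(w))/2}\,|C_v\cap C_w|\le2^{-|d(v)-d(w)|/2}.$$

*Step 3: $G$ is sparse.* If $w$ is right of $v$ and $G_{vw}\ne0$, then $a$ and $b$ agree on every node that is right of $v$ and left of $w$.

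Fix $v$, and consider all such $w$ at one depth. The parent of each is either an ancestor of $v$ or right of $v$. At most one parent is of the first kind, and it contributes at most one $w$. At most one is of the second kind, since the left one of two would be clean, contradicting the maximality of its child. There are therefore at most three such $w$.

The same count holds to the left of $v$. Bounding the symmetric matrix $G$ by its row sums gives

$$\|G\|\le1+6\sum_{j\in\mathbb Z}2^{-|j|/2}<36,$$

which proves the claim.

Lemma 2.2 with $Y=S$ now gives $\|S\|_P\ge N2^{h/2}/6$. Together with (7), this yields $\rho\ge(h+4)/144$. ∎

### D.2. Proof of Proposition 4.2

We use the following case of the two-family theorem of Frankl and Rödl (1987). There is $\beta\in(0,1)$ such that, for all large $r$ divisible by 4, if $\mathcal A,\mathcal B\subseteq2^{[r]}$ satisfy $|a\cap b|\ne r/4$ for all $a\in\mathcal A$ and $b\in\mathcal B$, then $|\mathcal A||\mathcal B|\le(4\beta)^r$. Kwan, Sauermann and Zhao (2022) used restricted intersections for a related purpose, to separate rank from nonnegative rank.

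**The workload.** Let $g(a,b)=|a\cap b|-r/4$. Fix $r$ large enough that $\mathbb E|g|\ge1$ for independent uniform $a,b\subseteq[r]$. For large $N$, put

$$d=\left\lceil\frac{\log N}{r\log(1/\beta)}\right\rceil.$$

Give each of $N$ outputs $t$ and each of $N$ inputs $q$ an independent uniform label, $a^t$ or $b^q$, in $(2^{[r]})^d$. Define

$$S_{tq}=\prod_{i=1}^dg(a_i^t,b_i^q).$$

Order these $2N$ events by declaring $q\prec t$ exactly when $S_{tq}\ne0$.

We have $g(a,b)=\langle(\mathbf 1_a,\sqrt r/2),(\mathbf 1_b,-\sqrt r/2)\rangle$, and both vectors have squared norm at most $2r$. Taking tensor products gives $\|S\|_1\le N(2r)^d$.

**Choosing the labels.** There are at most $2^{d2^r}$ product subsets of $(2^{[r]})^d$. For one of measure $\mu$, the exponential Markov inequality bounds the probability that it contains at least $2N\mu+u$ output labels by

$$e^{(e-1)N\mu-2N\mu-u}\le e^{-u}.$$

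The same holds for input labels. By a union bound, for a suitable $u=O_r(\log N)$, the probability that any of these events occurs is at most $r^{-d}/2$.

The sum $\sum_{t,q}|S_{tq}|$ has mean at least $N^2$ and never exceeds $N^2r^d$. We can therefore fix labels for which none of the events occurs and $\sum_{t,q}|S_{tq}|\ge N^2/2$.

**Rectangles.** Let $A\times B$ be a rectangle of outputs and inputs. In each coordinate, the labels of $A$ and of $B$ satisfy the Frankl–Rödl hypothesis. They therefore lie in product sets of measures $\mu,\mu'$ with $\mu\mu'\le\beta^{rd}\le1/N$. Consequently,

$$|A||B|\le(2N\mu+u)(2N\mu'+u)=O_r(N\log N).$$

Apply Lemma 2.2 to the entrywise sign matrix $Y$ of $S$, using $\|Y_{[A,B]}\|\le\sqrt{|A||B|}$. For constants $c_r,c_r'>0$, this gives

$$\rho\ge\frac{c_rN}{(2r)^{2d}\log N}\ge\frac{c'_r}{\log N}\,N^{\,1-\frac{2\log(2r)}{r\log(1/\beta)}}.$$

Choose $r$ so that the exponent exceeds $1-\eta/2$. Take $N=\lfloor n/2\rfloor$, and add an isolated event if $n$ is odd. ∎
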